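\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\var[1]{\mathsf{#1}}
\newcommand\bbR{\mathbb{R}}
\newcommand\bbE{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Distributional Principal Component Analysis \\ by completing a basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niculae showed that Principal Component Analysis (PCA) of a collection of
distributions both maximizes expected projected variance and minimizes squared
2-Wasserstein reconstruction error. This note obtains both results from one
choice of orthonormal basis, in which the transport cost and its eigenvalue
bound can be read off coordinate by coordinate. The proof covers any number of
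components, identifies all optimizers, and uses nothing from optimal transport
except the definition of the distance.
\end{abstract}

\section{Introduction}

Suppose that each item of a dataset is a random vector \(\var{x}_i\) in
\(\bbR^d\), \(i=1,\ldots,n\), with mean \(\mu_i\) and covariance \(\Sigma_i\).
We assume only finite second moments. The items may be dependent, and their laws
may be discrete or singular.

\citet{niculae} defined principal components for such data and proved that they
are optimal in two senses. The harder result concerns the Wasserstein distance.
Its proof splits off the means, invokes Brenier's theorem to recognize a
projection as an optimal transport map, and recombines means and covariances
through trace identities. The extension from one component to several is stated
in a closing remark.

Here we instead complete the candidate directions to a basis, choosing the
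\(j\)th vector among the combinations of the first \(j\) eigenvectors. Projection
erases each added coordinate, and erasing the \(j\)th costs at least the
\(j\)th eigenvalue, however the mass is transported. After fixing notation, we
make this argument precise and compare it with earlier ones.

\section{Background}

Fix \(1\le k\le d\). Throughout, \(U\in\bbR^{d\times k}\) has orthonormal columns
\(u_1,\ldots,u_k\).

\paragraph{The two objectives.}
The expected projected variance (uncentered, as in \citealp{niculae}) and the
total reconstruction error are
\[
V(U)=\bbE\Big[\sum_i\sum_{j\le k}(u_j^\top\var{x}_i)^2\Big],
\qquad
R(U)=\sum_i W_2^2(\var{x}_i,UU^\top\var{x}_i).
\]
Here \(W_2^2(\var{a},\var{b})\) is the infimum of \(\bbE\|\var{x}-\var{y}\|^2\)
over \emph{couplings}, that is, random pairs \((\var{x},\var{y})\) in which
\(\var{x}\) has the law of \(\var{a}\) and \(\var{y}\) has the law of \(\var{b}\).

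\paragraph{Second moments.}
Put \(S=\sum_i(\mu_i\mu_i^\top+\Sigma_i)=\sum_i\bbE[\var{x}_i\var{x}_i^\top]\),
so that
\begin{equation}\label{eq:moment}
u^\top Su=\sum_i\bbE\big[(u^\top\var{x}_i)^2\big]
\qquad\text{for all }u\in\bbR^d.
\end{equation}
Being symmetric, \(S\) has an orthonormal eigenbasis \(e_1,\ldots,e_d\), which we
order so that the eigenvalues satisfy \(\lambda_1\ge\cdots\ge\lambda_d\).

\section{Deriving distributional PCA from one basis}

We phrase Niculae's definition in terms of subspaces, to allow for tied
eigenvalues.

\begin{definition}[Distributional PCA]
The matrix \(U\) is \emph{principal} if
\(\spn(u_1,\ldots,u_k)=\spn(e_1,\ldots,e_k)\) for some ordered orthonormal
eigenbasis of \(S\).
\end{definition}

For \(k=1\), this says that \(u_1\) is a leading eigenvector of \(S\).

\begin{proposition}\label{prop:var}
For every \(U\) we have \(V(U)\le\sum_{j\le k}\lambda_j\), with equality if and
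only if \(U\) is principal.
\end{proposition}

The following basis serves for this proposition and for the next.

\begin{lemma}[Completion]
The columns of \(U\) extend to an orthonormal basis \(u_1,\ldots,u_d\) such that
\begin{equation}\label{eq:tail}
\sum_{j>k}u_j^\top Su_j\ \ge\ \sum_{j>k}\lambda_j,
\end{equation}
with equality if and only if \(U\) is principal.
\end{lemma}

\begin{proof}[Proof of the lemma]
For \(j=k+1,\ldots,d\) in turn, choose a unit vector
\[
u_j\in\spn(e_1,\ldots,e_j)\qquad\text{orthogonal to }u_1,\ldots,u_{j-1}.
\]
One exists because \(j-1\) homogeneous linear equations in \(j\) unknowns have a
nonzero solution. Then
\(u_j^\top Su_j=\sum_{l\le j}(e_l^\top u_j)^2\lambda_l\) is a weighted average of
\(\lambda_1,\ldots,\lambda_j\), so it is at least \(\lambda_j\). This gives
\eqref{eq:tail}.

If \(U\) is principal, use the eigenbasis from the definition and take
\(u_j=e_j\) for \(j>k\) to get equality. Conversely, equality forces each average
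to put all its weight on eigenvalues equal to \(\lambda_j\), so
\(Su_j=\lambda_ju_j\) for all \(j>k\). The orthogonal complement
\(\spn(u_1,\ldots,u_k)\) of these eigenvectors is then \(S\)-invariant and carries
the remaining eigenvalues \(\lambda_1,\ldots,\lambda_k\), so \(U\) is principal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
In this basis, \eqref{eq:moment} gives
\(V(U)=\sum_{j\le k}u_j^\top Su_j=\tr S-\sum_{j>k}u_j^\top Su_j\).
Apply the lemma.
\end{proof}

\begin{proposition}\label{prop:w2}
For every \(U\) we have \(R(U)\ge\sum_{j>k}\lambda_j\), with equality if and only
if \(U\) is principal.
\end{proposition}

\begin{proof}
Take the same basis, and let \((\var{x},\var{y})\) be any coupling of
\(\var{x}_i\) and \(UU^\top\var{x}_i\). For \(j>k\) we have \(u_j^\top U=0\), so
\(u_j^\top\var{y}=0\) almost surely. Dropping the first \(k\) coordinates of
\(\var{x}-\var{y}\) therefore gives
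\begin{equation}\label{eq:cost}
\bbE\|\var{x}-\var{y}\|^2\ \ge\ \sum_{j>k}\bbE\big[(u_j^\top\var{x}_i)^2\big].
\end{equation}
For the pair \((\var{x}_i,UU^\top\var{x}_i)\) itself, the dropped coordinates are
zero and the bound is attained. Summing over \(i\) and using \eqref{eq:moment},
we get \(R(U)=\sum_{j>k}u_j^\top Su_j\). Apply the lemma.
\end{proof}

With \(k=1\) these are the two propositions of \citet{niculae}, and with general
\(k\) they are the extension announced there. The transport lemma of that paper
is a by-product: with \(Q=UU^\top\), attainment in \eqref{eq:cost} says that
\[
W_2^2(\var{x}_i,Q\var{x}_i)=\bbE\|\var{x}_i-Q\var{x}_i\|^2
=\|\mu_i-Q\mu_i\|^2+\tr\big((I-Q)\Sigma_i\big).
\]
Note also that \eqref{eq:cost} uses only that \(\var{y}\) lies in the column space
of \(U\). Hence no reconstructions lying in a common \(k\)-dimensional linear
subspace have total error below \(\sum_{j>k}\lambda_j\), even if they come from
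nonlinear or randomized encoders.

\section{Discussion}

\paragraph{Example.}
For the four planar Gaussians listed by \citet{niculae}, with means
\((-0.5,-2)\), \((0.5,-1)\), \((-0.5,0)\), \((-0.5,1)\) and common covariance
\(\diag(1,0.5)\), we have \(S=\diag(5,8)\). The direction
\(u_1=(\cos\theta,\sin\theta)\) is completed by its normal
\(u_2=(-\sin\theta,\cos\theta)\). Any transport onto the line spanned by \(u_1\)
must erase the normal coordinate, at total cost
\(u_2^\top Su_2=5+3\cos^2\theta\). The vertical direction is thus optimal, with
\(R=5\) and \(V=8\).

\paragraph{Related work.}
The optimality results are those of \citet{niculae}, whose transport lemma
extends a computation of \citet[Section~5]{masarotto}. A centered and normalized
version of \(S\) appears earlier in the uncertainty-aware PCA of \citet{gortler}.
For a single empirical measure, \citet{collas} also describe PCA as a Wasserstein
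minimization. \citet{cutler} show that the \(W_2\) distance from one measure to
those with singular second moment matrix is \(\sqrt{\lambda_d}\), which
corresponds to \(n=1\) and \(k=d-1\).

The closest earlier argument is that of \citet[Lemmas~3.1 and~3.2]{canas}, who
build on \citet{pollard} and mention PCA as an application. They show that
\(W_p^p\) between a measure and its nearest-point projection onto a closed set is
the expected \(p\)th power of the distance to that set. This already avoids
Brenier's theorem, and \eqref{eq:cost} is a coordinate form of the same
observation about supports. The completion lemma is a form of the trace principle
of \citet{fan}. The dimension count by which we prove it is the classical one
behind the Courant--Fischer theorem \citep[Section~4.2]{horn}, and a similar
count is used inductively for best-fit subspaces by \citet[Chapter~3]{blum}. We
claim neither idea as new.

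\paragraph{What is simplified.}
The shortest proof that we can assemble from earlier work has three stages. It
evaluates \(W_2\) by the nearest-point lemma, converts the error into a trace
maximization by the algebra of projections, and solves that problem by Fan's
principle, which needs its own proof. Working with the discarded directions lets
one basis do all of this. The first stage becomes the omission of \(k\) squares
from a sum, and the second is not needed. The third, including its equality case,
follows term by term from the way the basis was chosen. The saving over this
assembled proof is more modest than the saving over the original one, and it is
clearest for \(k>1\). Beyond elementary linear algebra, the only result used
without proof is the spectral theorem, which is already needed to define the
principal components.

\end{document}
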